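# Sharp Bounds on Indirect Effects From a Single Coverage Level Under Sequential Exposure

Claude

*Autonomous unpublished manuscript*

The indirect effect of vaccination is usually estimated by randomizing groups to two levels of coverage. This article asks what can be learned from one. We consider noninterfering groups in which a fixed number of individuals is vaccinated at random and every infection is recorded. The only structural assumption, sequential exposure, is that a person's vaccination status has no consequence until that person would be infected if unvaccinated. Under this assumption, sharp bounds on direct, indirect, total, and overall effects solve a linear program of size cubic in the group size. Given the distribution of the number of unvaccinated cases per group, the largest possible indirect effect has an explicit form, and one population attains it at all other coverage levels simultaneously. Sequential exposure also conflicts with stratified interference, the usual basis for within-group variance estimation. If two unvaccinated members of a group can escape infection together, the two assumptions leave no interference in that group. In a large group with uniformly small attack rates, the variance of the attack rate among the unvaccinated is asymptotically at least $(1+\eta)^2$ times the mean of its usual estimator, where $\eta\ge0$ is the elasticity of their risk with respect to their number. This factor cannot be improved.

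KEY WORDS: Herd immunity; Interference; Partial identification; Stopping rule; Vaccine.

## 1. INTRODUCTION

### 1.1 Background and Outline

Vaccinating one person can protect another. Halloran and Struchiner (1991) called this the indirect effect, and Hudgens and Halloran (2008) showed how to estimate it by randomizing groups to two coverage levels and then individuals to vaccine or placebo. The second level appears indispensable. If every group has exactly $K$ vaccinated members, the potential outcomes with $k\ne K$ vaccinated can be changed at will without changing the data. This remains true under stratified interference, the assumption that Hudgens and Halloran introduced for variance estimation and suggested might suit vaccines.

Their framework, however, makes no use of the fact that the interference is caused by an infection. A vaccine given to someone whom the infection never reaches protects nobody. We ask two questions about this fact. How much herd immunity can a trial with one coverage level rule out? And can stratified interference hold when herd immunity is present?

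Existing routes to indirect effects need other information. Under Bernoulli assignment every treatment vector has positive probability, which permits reweighting (Tchetgen Tchetgen and VanderWeele 2012; Hu, Li, and Wager 2022). Fixing the number vaccinated removes that possibility. Monotonicity (Choi 2017) gives the sign of the effect of raising coverage, but allows the risk to fall to zero. Final-size methods (Longini and Koopman 1982) require a parametric transmission model. Nonparametric bounds on infectiousness effects concern pairs with a known index person (VanderWeele and Tchetgen Tchetgen 2011; Halloran and Hudgens 2012). Eck, Morozova, and Crawford (2022) used contagion to study the sign of the direct effect, and Stensrud and Smith (2023) used unobserved exposure to identify effects among the exposed. To our knowledge, sharp bounds on indirect effects at unobserved coverage levels have not been obtained from the sequential nature of transmission alone.

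On the second question, conventional variance estimators are known to be unreliable under general interference (Sävje, Aronow, and Hudgens 2021; Li and Wager 2022). In specific models of social interaction, excess variance measures the strength of the interaction (Glaeser, Sacerdote, and Scheinkman 1996; Graham 2008). We give a sharp inequality of this kind that needs no model for the contacts, and that shows when the variance must be underestimated.

Our approach treats an outbreak as a sequential sample of vaccination statuses, and it borrows several tools. Path counting for stopped binary sequences is due to Girshick, Mosteller, and Savage (1946), and reweighting clusters to another parameter value is familiar in percolation (Newman 1986). Our extremal population is built like an error-spending boundary (Lan and DeMets 1983). It is a finite-urn analog of the barriers that solve distribution-constrained stopping problems for Brownian motion (Beiglböck, Eder, Elgert, and Schmock 2018; see Klump and Kolb 2023 for related stochastic-order arguments). The variance inequality adapts information inequalities of Wolfowitz (1947) and Chapman and Robbins (1951); compare O'Donnell and Servedio (2007).

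Section 2 states the assumption and Section 3 derives the bounds. Section 4 treats estimators and variances, and Section 5 gives examples. All proofs are in the Appendix.

### 1.2 Motivating Example

Table 1 describes two hypothetical trials in households of four, with one member of each household vaccinated at random. The risk among placebo recipients is .12 in both. Without further assumptions, the risk with two members vaccinated could be as low as 0.

The trials differ in how the placebo cases cluster. Under sequential exposure, vaccinating a second member lowers the risk of the unvaccinated by at most .012 in trial I and by at most .047 in trial II. These limits hold whatever the contact pattern and however the vaccine acts on infectiousness, and both can be attained.

**Table 1.** Proportions of households with $B$ placebo cases, and sharp bounds on the risk of the unvaccinated when $k$ members are vaccinated

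| Trial | $B=0$ | $B=1$ | $B=2$ | $B=3$ | $k=0$ | $k=1$ (observed) | $k=2$ | $k=3$ |
|---|---|---|---|---|---|---|---|---|
| I | .70 | .25 | .04 | .01 | ≤ .145 | .120 | ≥ .108 | ≥ .100 |
| II | .85 | .03 | .03 | .09 | ≤ .200 | .120 | ≥ .073 | ≥ .050 |

## 2. PRELIMINARIES

### 2.1 Potential Outcomes and Assignment Strategies

There are $N$ groups of $n$ individuals, with no interference between groups. Groups of different sizes can be analyzed separately. A *program* $\mathbf z\in\{0,1\}^n$ specifies who in a group is vaccinated, and the fixed potential outcome $Y_{ij}(\mathbf z)\in\{0,1\}$ indicates infection of individual $j$ in group $i$. Let $R^n_k$ be the set of programs with $k$ vaccinated. *Strategy $k$* draws a program uniformly from $R^n_k$; for $0<k<n$ it is a mixed strategy in the terminology of Hudgens and Halloran (2008).

The numbers of unvaccinated and vaccinated cases are
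$$B_i(\mathbf z)=\sum_j(1-z_j)Y_{ij}(\mathbf z),\qquad X_i(\mathbf z)=\sum_j z_jY_{ij}(\mathbf z).$$
Let $\Pr_k$ and $E_k$ refer to a uniformly chosen group assigned strategy $k$. The population average potential outcomes are
$$\overline Y(0;k)=\frac{E_kB}{n-k},\qquad \overline Y(1;k)=\frac{E_kX}{k},\qquad \overline Y(k)=\frac{E_k(B+X)}{n},$$
whenever the denominators are positive. The direct effect is $\overline{CE}^D(k)=\overline Y(0;k)-\overline Y(1;k)$, and the indirect effect is $\overline{CE}^I(k,k')=\overline Y(0;k)-\overline Y(0;k')$. The total and overall effects are $\overline Y(0;k)-\overline Y(1;k')$ and $\overline Y(k)-\overline Y(k')$. A subscript $i$ denotes the same quantity for group $i$ alone.

The trial uses strategy $K$, where $1\le K\le n-1$. With many groups it reveals the law of $(B,X)$ under $\Pr_K$. A bound is *sharp* given a law if it is attained by a population, with some number of groups, that has this law and satisfies the stated assumptions.

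### 2.2 Sequential Exposure

Say that a person is *exposed* at the first moment at which that person would be infected if unvaccinated. A *history* is an ordered list of distinct individuals together with their vaccination statuses.

**Assumption 1 (Sequential exposure).** Each group has a rule that, given the history so far, either names a new individual as the next one exposed or stops. Starting from the empty history and reading statuses from $\mathbf z$, the rule produces a final history such that:

(a) the outcomes depend on $\mathbf z$ only through the final history;

(b) individuals not exposed are not infected;

(c) exposed individuals who are unvaccinated are infected.

The rule is unknown and may differ between groups. Neither the order of exposure nor the identity of exposed vaccinees is observed.

*Remark.* Assumption 1 holds in the usual stochastic epidemic models, conditional on their chance events, provided the vaccine does not increase susceptibility. Following Sellke (1983), give each person a fixed threshold, and let infection occur when that person's cumulative hazard reaches it. Exposure occurs when the hazard computed as if the person were unvaccinated reaches the threshold. Only infected people contribute to the hazards of others, so the next exposure is determined by the statuses of those already exposed. This argument allows any contact network, infection from outside, leaky or all-or-nothing protection, and any effect on infectiousness or duration.

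*Remark.* The assumption excludes unrecorded infections and vaccines that themselves spread. It also excludes behavioral responses to vaccination before exposure, so it is most plausible in blinded trials.

A history has *type* $(a,b)$ if it lists $a$ vaccinated and $b$ unvaccinated individuals. Write $(k)_a=k(k-1)\cdots(k-a+1)$, with $(k)_0=1$. The probability that strategy $k$ agrees with a given history of type $(a,b)$ is
$$p_k(a,b)=\frac{(k)_a\,(n-k)_b}{(n)_{a+b}}.$$
For $a\le K$ and $b\le n-K$, let $L_k(a,b)=p_k(a,b)/p_K(a,b)$.

## 3. CAUSAL ESTIMANDS UNDER SEQUENTIAL EXPOSURE

### 3.1 Bounds on the Four Effects

Consider nonnegative numbers $c(a,b)$ and $w(a,b,x)$, indexed by $a,b\ge0$, $a+b\le n$, and $0\le x\le a$. They will count the histories that continue and the histories that stop with $x$ vaccinated cases. Call $(c,w)$ *feasible* if $c(a,b)=0$ whenever $a+b=n$, and
$$c(a,b)+\sum_{x}w(a,b,x)=c(a-1,b)+c(a,b-1)+I[a=b=0], \tag{1}$$
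where terms with a negative index are 0.

**Theorem 1.** Under Assumption 1, there is a feasible array with rational entries such that, for all $k$, $b$, and $x$,
$$\Pr{}_k(B=b,X=x)=\sum_{a\ge x}w(a,b,x)\,p_k(a,b). \tag{2}$$
Conversely, every feasible array with rational entries arises in this way from a population satisfying Assumption 1.

**Corollary.** Suppose Assumption 1 holds and the law of $(B,X)$ is known at one or more coverage levels. The sharp bounds on any direct, indirect, total, or overall effect are its minimum and maximum over feasible arrays satisfying (2) at those levels. Each is a linear program in $O(n^3)$ variables.

The same array serves for every $k$. This is how one coverage level carries information about the others.

### 3.2 The Largest Indirect Effect

The program for the largest indirect effect can be solved explicitly from the placebo arm. Let $G_k(t)=\Pr_k(B\ge t)$, so that $\overline Y(0;k)=\sum_{t\ge1}G_k(t)/(n-k)$.

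Set $c^*_0(a)=I[a=0]$. For $t=1,\dots,n-K$, and successively for $a=0,\dots,K$, define
$$c^*_t(a)=\min\left\{\sum_{a'\le a}c^*_{t-1}(a'),\ \ \frac{G_K(t)-\sum_{a'<a}c^*_t(a')\,p_K(a',t)}{p_K(a,t)}\right\}, \tag{3}$$
and put $c^*_t(a)=0$ for $a>K$. For $n-K<t\le n$ and $0\le a\le n-t$, put $c^*_t(a)=\sum_{a'\le a}c^*_{t-1}(a')$. Finally, let
$$G^*_k(t)=\sum_{a=0}^{n-t}c^*_t(a)\,p_k(a,t),\qquad \overline Y^*(0;k)=\frac1{n-k}\sum_{t=1}^{n-k}G^*_k(t).$$
These quantities depend only on $G_K$.

**Theorem 2.** Under Assumption 1, for every $t=1,\dots,n$,
$$G_k(t)\ge G^*_k(t)\quad\text{if }k>K,\qquad\qquad G_k(t)\le G^*_k(t)\quad\text{if }k<K.$$
There is one population satisfying Assumption 1 that has the given $G_K$ and attains equality for all $k$ and $t$.

**Corollary.** Under Assumption 1, the following bounds hold and are simultaneously sharp given $G_K$:
$$\overline{CE}^I(K,k)\le\overline Y(0;K)-\overline Y^*(0;k)\qquad(K<k<n),$$
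$$\overline{CE}^I(k,K)\le\overline Y^*(0;k)-\overline Y(0;K)\qquad(0\le k<K).$$

*Remark.* In the extremal population, the infection moves down a line of individuals. The data dictate what fraction of outbreaks reaches a $t$th unvaccinated case. Recursion (3) fills that quota with the outbreaks that have met the fewest vaccinees, which are those most easily interrupted by higher coverage.

*Remark.* The extremal population has no vaccinated cases. When such cases occur, the bounds remain valid, and the program of Section 3.1 incorporates the extra information. That program also gives the smallest indirect effect.

## 4. INFERENCE

### 4.1 Estimators

Hudgens and Halloran (2008) noted that the indirect effect in a particular group has no unbiased estimator without further assumptions. Assumption 1 supplies a conservative estimator in general and an unbiased one in a special case. For $K<k<n$, let
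$$\pi_t=\frac{(n-k-1)_{t-1}}{(n-K-1)_{t-1}},\qquad \widehat U_i=\frac1{n-K}\sum_{t=1}^{B_i}(1-\pi_t).$$

**Theorem 3.** Suppose Assumption 1 holds and group $i$ is assigned strategy $K$.

(a) For $K<k<n$, $E(\widehat U_i)\ge\overline{CE}^I_i(K,k)$. If $G_K(t)/p_K(0,t)$ is nonincreasing on $t=0,\dots,n-K$, then $E_K\widehat U$ equals the sharp bound of Section 3.2.

(b) Fix any $k$. Suppose that no individual's outcome in group $i$ depends on that individual's own treatment, and that $X_i(\mathbf z)\le K$ and $B_i(\mathbf z)\le n-K$ for all $\mathbf z\in R^n_k$. Then $B_iL_k(X_i,B_i)/(n-k)$ is unbiased for $\overline Y_i(0;k)$ when $k<n$, and $X_iL_k(X_i,B_i)/k$ is unbiased for $\overline Y_i(1;k)$ when $k>0$.

**Corollary.** Under Assumption 1, for $K<k<n$,
$$\overline{CE}^I(K,k)\le\frac{k-K}{(n-K)(n-K-1)}\,E_K\binom B2. \tag{4}$$

*Remark.* Under the condition in (a), the bound is attained by ordinary network epidemics. Each group contains a path of length $\ell\le n-K$, along which infection travels until it meets a vaccinee. The proportion of groups with $\ell\ge t$ is $G_K(t)/p_K(0,t)$.

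*Remark.* Part (b) covers a vaccine that only blocks onward transmission. If outbreaks never exceed $\min(K,n-K)$ cases, all four effects of such a vaccine are identified from final case counts at one coverage level.

*Remark.* Suppose all $N$ groups are independently assigned strategy $K$. By Hoeffding's (1963) inequality, with probability at least $1-\gamma$ every $G_K(t)$ is within $[\log\{2(n-K)/\gamma\}/(2N)]^{1/2}$ of its empirical value. Optimizing an effect over the feasible arrays consistent with this band gives a finite-sample confidence interval.

### 4.2 Variance Estimators

#### 4.2.1 Stratified Interference

The within-group variance estimators of Hudgens and Halloran (2008) rest on the following condition.

**Assumption 2 (Stratified interference).** $Y_{ij}(\mathbf z)$ depends on $\mathbf z$ only through $z_j$ and the number vaccinated.

**Theorem 4.** Suppose group $i$ satisfies Assumptions 1 and 2, and that under some program at least two unvaccinated members are uninfected. Then there is no interference in group $i$. In particular, all of its indirect effects are 0.

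*Remark.* One uninfected member is not enough. Let individuals $1,\dots,n-1$ always be exposed, let individual $n$ be exposed only if none of them is vaccinated, and let the vaccine be perfect. Both assumptions hold, and there is interference.

#### 4.2.2 Bias Under Herd Immunity

Theorem 4 leaves open whether Assumption 2 is an adequate approximation. Fix group $i$ and $2\le K\le n-2$, and put $m=n-K$. Let $\widehat Y_0=B_i/m$, $\widehat Y_1=X_i/K$, and $\widehat{CE}^D_i=\widehat Y_0-\widehat Y_1$. For binary outcomes, the estimators of $\operatorname{Var}(\widehat Y_0)$ and $\operatorname{Var}(\widehat{CE}^D_i)$ in theorems 4 and 5 of Hudgens and Halloran are
$$\widehat V_0=\frac Kn\,\frac{\widehat Y_0(1-\widehat Y_0)}{m-1},\qquad \widehat V_D=\frac{\widehat Y_0(1-\widehat Y_0)}{m-1}+\frac{\widehat Y_1(1-\widehat Y_1)}{K-1}.$$
Under Assumption 2, the first is unbiased and the second is conservative.

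Write $u=\overline Y_i(0;K)$, $v=\overline Y_i(1;K)$, and $d=u-v$. Let $u_-$, $v_-$, and $d_-$ be the same quantities under strategy $K-1$. Define
$$\eta=m\,\frac{u_--u}{u_-}=m\,\frac{\overline{CE}^I_i(K-1,K)}{\overline Y_i(0;K-1)}.$$
This is the elasticity of the risk of the unvaccinated with respect to their number.

**Theorem 5.** Suppose group $i$ satisfies Assumption 1 and $0<u\le u_-$. Suppose also that, for some $\rho<1$, $B_i(\mathbf z)\le\rho m$ for all $\mathbf z\in R^n_K$. Then, under strategy $K$,
$$\operatorname{Var}(\widehat Y_0)\ge(1-\rho)^3\left(1-\frac1m\right)(1+\eta)^2\,E(\widehat V_0) \tag{5}$$
and
$$\operatorname{Var}(\widehat{CE}^D_i)\ge(1-\rho)^3\,\frac{Km}{nu_-}\left(\frac{u_-}m+\frac{v_-}K+d_--d\right)^2. \tag{6}$$
For every $\alpha\in(0,1)$ and $\eta_0>0$, there is a sequence of groups satisfying these conditions along which $n\to\infty$, $K/n\to\alpha$, $\rho\to0$, $\eta\to\eta_0$, and $\operatorname{Var}(\widehat Y_0)/E(\widehat V_0)\to(1+\eta_0)^2$.

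*Remark.* Because $E(\widehat V_D)\le u/(m-1)+v/(K-1)$, inequality (6) shows when $\widehat V_D$ must fail to be conservative. For a perfect vaccine it gives
$$\operatorname{Var}(\widehat{CE}^D_i)\ge(1-\rho)^3(1-1/m)(K/n)(1+\eta)^2E(\widehat V_D).$$

*Remark.* Hudgens and Halloran's variance estimators for the population indirect, total, and overall effects use only variation between groups. Theorem 5 does not affect them.

## 5. EXAMPLES

### 5.1 Households

In Table 1, $n=4$ and $K=1$. For $t=1,2,3$ we have $p_1(0,t)=3/4,\,1/2,\,1/4$ and $p_1(1,t)=1/4$.

In trial I, $G_1=(.30,.05,.01)$. Recursion (3) gives $c^*_t(0)=.40,\,.10,\,.04$ and $c^*_t(1)=0$. Since $p_2(0,1)=1/2$ and $p_2(0,2)=p_2(1,2)=1/6$,
$$\overline Y^*(0;2)=\tfrac12(.40/2+.10/6)=.108.$$
The condition of Theorem 3(a) holds, so $\widehat U_i$ estimates the sharp bound without bias.

In trial II, $G_1=(.15,.12,.09)$. Now $c^*_t(0)=.20$ for every $t\ge1$, and $c^*_t(1)=0,\,.08,\,.16$. Thus
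$$\overline Y^*(0;2)=\tfrac12(.20/2+.28/6)=.073.$$
The sharp bound on the indirect effect is .047, whereas $E_1\widehat U=.050$. The remaining entries of Table 1 follow in the same way.

### 5.2 Cholera Vaccines

In the hypothetical trial of Hudgens and Halloran (2008, table 2), the estimated risk among placebo recipients falls from 5.88 to 3.06 per 1,000 as coverage rises from 30% to 50%. We use these figures only to indicate scale, since cholera surveillance does not record every infection.

Suppose a large group satisfying Assumption 1 had these risks. Because $\log(5.88/3.06)/\log(.7/.5)=1.94$, the elasticity $\eta$ exceeds 1.9 at some intermediate coverage. If the attack rate among the unvaccinated never exceeds 5% at that coverage, then (5) gives $\operatorname{Var}(\widehat Y_0)>7E(\widehat V_0)$.

Inequality (4) gives a check that requires only the 30% arm. In large groups, a risk reduction of 48% requires $E_K\{B(B-1)\}/E_KB$ to exceed 3.3. That is, the average placebo case must share its group with more than three other placebo cases. A trial in which cases were mostly solitary would rule out an effect of this size.

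## 6. DISCUSSION

Under sequential exposure, herd immunity forces cases to cluster. The observed clustering therefore limits the indirect effect at every other coverage level, and Theorem 2 gives the exact limit implied by the placebo arm. For the same reason, a variance estimator that treats outcomes as unaffected by who else is vaccinated is too small when herd immunity is strong.

The bounds do not replace a two-stage trial. Clustering can also come from differences between groups, so a large upper bound is not evidence of a large effect. The bounds are most useful with many groups and small outbreaks, where $G_K$ can be estimated well. Extrapolation to lower coverage is sensitive to rare large outbreaks.

Sharpness is relative to Assumption 1. Restricting to network epidemics cannot improve the placebo-arm bound for higher coverage under the condition of Theorem 3(a), but it might do so otherwise. We have not treated unrecorded infections or transmission between groups.

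## APPENDIX: PROOFS OF THEOREMS 1–5

Three consequences of Assumption 1 are used throughout.

- **(F1)** A history that the rule can generate occurs under $\mathbf z$ if and only if $\mathbf z$ agrees with it. If its type is $(a,b)$, this has probability $p_k(a,b)$ under strategy $k$.
- **(F2)** Whether $j$ is exposed does not depend on $z_j$. Hence $j$ is exposed under $\mathbf z$ if and only if $j$ is infected when $z_j$ is set to 0.
- **(F3)** Changing the status of an unexposed individual changes neither the final history nor any outcome.

### A.1 Proof of Theorem 1

Among the histories of type $(a,b)$ that a group's rule can generate, count those at which it continues and those at which it stops with $x$ vaccinated cases. Let $c(a,b)$ and $w(a,b,x)$ be these counts averaged over groups. Each continuing history has exactly two extensions, one for each status of the individual named. This gives (1). A final history of type $(a,b)$ has $B=b$ and $X\le a$, so (F1) gives (2).

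Conversely, take a rational feasible array and let $r(a,b)$ be the right side of (1). Label the types independently. Type $(a,b)$ is labeled "continue" with probability $c(a,b)/r(a,b)$ and "stop with $x$" with probability $w(a,b,x)/r(a,b)$. If $r(a,b)=0$, it is labeled "stop with 0."

Each labeling defines a group satisfying Assumption 1. Individuals are exposed in index order, and the rule obeys the label of the current type. On stopping with $x$, the cases are the exposed unvaccinated individuals and the first $x$ exposed vaccinees.

The number of histories of type $(a,b)$ depends only on labels of types with a smaller sum $a+b$, so it is independent of the label at $(a,b)$. By induction on $a+b$, its expectation is $r(a,b)$, and the expected numbers that continue and stop are $c(a,b)$ and $w(a,b,x)$. There are finitely many labelings, with rational probabilities. A population containing them in these proportions has array $(c,w)$.

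For the corollary, every effect is linear in $w$ by (2). The constraints define a bounded polytope with rational coefficients. The extrema are therefore attained at rational points, each of which corresponds to a population.

### A.2 Proof of Theorem 2

Take $c$ as in Section A.1. Write $c_t(a)=c(a,t-1)$ for $t\ge1$, and $c_0(a)=I[a=0]$. The event $B\ge t$ occurs exactly when a continuing history of some type $(a,t-1)$ is followed by an unvaccinated individual. These possibilities are disjoint, so
$$G_k(t)=\sum_{a=0}^{n-t}c_t(a)\,p_k(a,t). \tag{A.1}$$
By (1), $c_t(a)\le c_t(a-1)+c_{t-1}(a)$. Iterating gives
$$c_t(a)\le\sum_{a'\le a}c_{t-1}(a'). \tag{A.2}$$

*Step 1: A monotone kernel.* For $1\le t\le n-K$ and $0\le a'\le a\le K$, put $Q_t(a',a)=p_K(a,t)/p_K(a',t-1)$. Put $Q_t(a',a)=0$ for $a<a'$. Consider an urn with $K-a'$ vaccinated and $n-K-t+1\ge1$ unvaccinated individuals. Then $Q_t(a',a)$ is the probability of drawing exactly $a-a'$ vaccinees before the first unvaccinated individual. Thus each row of $Q_t$ sums to 1, and for $a'\le y\le K$,
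$$\sum_{a\le y}Q_t(a',a)=1-\prod_{e=a'}^{y}\frac{K-e}{n-t+1-e}.$$
The sum is 0 for $a'>y$. Each factor lies in $[0,1]$, so the sum is nonincreasing in $a'$.

*Step 2: Stochastic ordering.* For $0\le t\le n-K$, define measures on $\{0,\dots,K\}$ by
$$\nu_t(a)=c_t(a)p_K(a,t),\qquad \nu^*_t(a)=c^*_t(a)p_K(a,t).$$
By (A.1), $\nu_t$ has mass $G_K(t)$, and by (A.2), $\nu_t\le\nu_{t-1}Q_t$ pointwise. Recursion (3) says that $\nu^*_t\ge0$ and
$$\sum_{a\le y}\nu^*_t(a)=\min\Big\{G_K(t),\ \sum_{a\le y}(\nu^*_{t-1}Q_t)(a)\Big\}. \tag{A.3}$$
Because $G_K(t)\le G_K(t-1)$, induction shows that $\nu^*_t$ also has mass $G_K(t)$.

We claim that
$$\sum_a f(a)\nu_t(a)\le\sum_a f(a)\nu^*_t(a)\quad\text{for every nonincreasing } f. \tag{A.4}$$
The two measures coincide at $t=0$. Suppose (A.4) holds at $t-1$. Applying it to the function of $a'$ in Step 1 gives
$$\sum_{a\le y}\nu_t(a)\le\sum_{a\le y}(\nu_{t-1}Q_t)(a)\le\sum_{a\le y}(\nu^*_{t-1}Q_t)(a).$$
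The left side is also at most $G_K(t)$. By (A.3), it is at most $\sum_{a\le y}\nu^*_t(a)$. The masses are equal, so summation by parts gives (A.4) at $t$. For nondecreasing $f$ the inequality is reversed.

*Step 3: The extremal population.* We check that
$$c^*_t(a)\le c^*_t(a-1)+c^*_{t-1}(a). \tag{A.5}$$
For $t>n-K$ this holds with equality. For $t\le n-K$ it is immediate if $a=0$ or $c^*_t(a)=0$. Otherwise the quota $G_K(t)$ was not exhausted at $a-1$, so $c^*_t(a-1)=\sum_{a'\le a-1}c^*_{t-1}(a')$. Then (3) gives (A.5).

Set $c(a,t-1)=c^*_t(a)$ for $a+t\le n$, and $c(a,b)=0$ for $a+b=n$. Let $w(a,b,0)$ be the slack in (1), and let all other $w$ be 0. This array is feasible by (A.5), and it is rational because $G_K$ is. By Section A.1 and (A.1), it comes from a population with tail probabilities $G^*_k$. Step 2 shows that $G^*_K=G_K$.

In this population, once $n-K$ unvaccinated individuals have been exposed, the rule continues until everyone is exposed. Hence, for $k<K$,
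$$G^*_k(t)=G^*_k(n-K)\qquad(n-K\le t\le n-k). \tag{A.6}$$

*Step 4: Change of coverage.* The ratio $L_k(a,t)$ is a nonnegative multiple of $(k)_a/(K)_a$. On $\{0,\dots,K\}$ it is nondecreasing in $a$ if $k>K$ and nonincreasing if $k<K$.

Let $k>K$ and $t\le n-k$. Dropping the terms with $a>K$ from (A.1) and using Step 2,
$$G_k(t)\ge\sum_{a\le K}L_k(a,t)\nu_t(a)\ge\sum_{a\le K}L_k(a,t)\nu^*_t(a)=G^*_k(t). \tag{A.7}$$

Let $k<K$ and $t\le n-K$. The terms with $a>K$ in (A.1) vanish, and (A.4) gives $G_k(t)\le G^*_k(t)$. For $n-K<t\le n-k$, use (A.6):
$$G_k(t)\le G_k(n-K)\le G^*_k(n-K)=G^*_k(t).$$

For $t>n-k$, both $G_k(t)$ and $G^*_k(t)$ are 0. This proves the theorem, and summing over $t$ proves the corollary.

### A.3 Proof of Theorem 3

(a) Regard group $i$ as a population of one. For $t\le n-K$, the first inequality in (A.7) and the monotonicity of $L_k$ give
$$G_k(t)\ge L_k(0,t)G_K(t)=\frac{n-k}{n-K}\,\pi_t\,G_K(t).$$
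(For $t>n-k$ this is trivial, since $\pi_t=0$.) Summing over $t$,
$$\overline{CE}^I_i(K,k)\le\frac1{n-K}\sum_{t=1}^{n-K}(1-\pi_t)G_K(t)=E(\widehat U_i).$$

Now return to the whole population, and suppose $G_K(t)/p_K(0,t)$ is nonincreasing. For $t\le n-K$, recursion (3) gives $c^*_t(0)=G_K(t)/p_K(0,t)$ and $c^*_t(a)=0$ for $a\ge1$. Hence $G^*_k(t)=L_k(0,t)G_K(t)$, and $E_K\widehat U$ is the sharp bound.

For the corollary, note that $\pi_t$ is the probability that a random sample of $k-K$ out of $n-K-1$ individuals misses $t-1$ specified ones. Thus $1-\pi_t\le(t-1)(k-K)/(n-K-1)$. Sum over $t\le B_i$ and take expectations.

(b) By (F2), an exposed vaccinee would be infected if unvaccinated, and so by hypothesis is infected. Hence the array of group $i$ has $w(a,b,x)=0$ unless $x=a$. Equation (2) becomes
$$\Pr{}_l(B=b,X=x)=w(x,b,x)\,p_l(x,b)\qquad\text{for every } l.$$
All values possible under strategy $k$ have $x\le K$ and $b\le n-K$, so $p_K(x,b)>0$ for them. Therefore $E_kf(B,X)=E_K\{f(B,X)L_k(X,B)\}$ for every function $f$.

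### A.4 Proof of Theorem 4

By Assumption 2, write $Y_{ij}(\mathbf z)=y_j(z_j,s)$, where $s$ is the number of vaccinees other than $j$. Call $l$ *spared at $s$* if $y_l(0,s)=0$. By (F2), $l$ is then unexposed whenever $s$ others are vaccinated.

Suppose $l$ is spared at $s$ and $j\ne l$. Start from a program with $z_l=0$ and $s$ vaccinees, and vaccinate $l$. Choosing the program with $z_j=0$ or with $z_j=1$, (F3) gives
$$y_j(0,s)=y_j(0,s+1)\quad(s\le n-2),\qquad y_j(1,s-1)=y_j(1,s)\quad(s\ge1). \tag{A.8}$$

By hypothesis, two individuals $l$ and $l'$ are spared at a common $s$. If $s\le n-2$, applying (A.8) to each in turn shows that both are spared at $s+1$.

If $s\ge1$, take a program with $s-1$ vaccinees, neither of them $l$ or $l'$. Suppose one of the two is exposed, and let $l$ be the one exposed first. The history before $l$ does not involve $l'$, so $l$ is still exposed when $l'$ is vaccinated. This contradicts $l$ being spared at $s$. Hence both are spared at $s-1$.

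By induction, $l$ and $l'$ are spared at every $s$. Any $j$ differs from at least one of them, so (A.8) shows that $y_j(0,\cdot)$ and $y_j(1,\cdot)$ are constant.

### A.5 Proof of Theorem 5

All probabilities refer to group $i$. Let $(A,B)$ be the type of the final history, and put
$$\Lambda=L_{K-1}(A,B)=\frac{K-A}{K}\cdot\frac{m+1}{m+1-B}.$$
A final history that is possible under strategy $K-1$ but not under $K$ must contain $m+1$ unvaccinated individuals. Its initial segment ending with the $m$th of them would be possible under $K$, contradicting $B\le\rho m$. Thus, for every function $T$ of the final history,
$$E_{K-1}T-E_KT=\operatorname{Cov}_K(T,\Lambda). \tag{A.9}$$

Under strategy $K$, the ratio $L_{K-1}$ evaluated along the history is a martingale that starts at 1 and ends at $\Lambda$. Consider a continuing history of type $(a,b)$, so that $b\le\rho m$, and let $r=n-a-b$. If $a=K$, the martingale is 0 and stays there. If $a<K$, the next individual is vaccinated with probability $\theta=(K-a)/r$ under strategy $K$ and $\theta-1/r$ under strategy $K-1$. The conditional variance of the increment is then
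$$\frac{L_{K-1}(a,b)^2}{r^2\theta(1-\theta)}=\frac{(K-a)(m+1)^2}{K^2(m+1-b)^2(m-b)}\le\frac1{Km(1-\rho)^3}.$$

There are $A+B$ increments, and $E_KB=mu$. Given $z_j=1$ under strategy $K$, the other statuses have the same law as given $z_j=0$ under strategy $K-1$. So (F2) gives $E_KA=Ku_-$. Hence
$$\operatorname{Var}_K\Lambda\le\frac{Ku_-+mu}{Km(1-\rho)^3}\le\frac{nu_-}{Km(1-\rho)^3}.$$
By (A.9) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}_KT\ge(1-\rho)^3\,\frac{Km}{nu_-}\,(E_{K-1}T-E_KT)^2.$$

For $T=B/m$, the difference of expectations is $\{(m+1)u_--mu\}/m=u_-(1+\eta)/m$. Since $E(\widehat V_0)\le Ku_-/\{n(m-1)\}$, this proves (5). For $T=B/m-X/K$, the difference is $u_-/m+v_-/K+d_--d$, which proves (6).

*Sharpness.* Put $q=1-\alpha$, $\mu=\eta_0/(1+\eta_0)$, $R=\mu/q$, and $K=\lfloor\alpha n\rfloor$. Fix an integer $s\ge1$, and let the vaccine be perfect. Expose individuals in index order, with $b$ denoting the current number of cases. Stop when the number exposed reaches $s+\lfloor Rb\rfloor$ or when $b$ reaches $\lfloor\sqrt n\rfloor$. We may take $\rho=\sqrt n/m$, which tends to 0.

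The event $B\ge t$ requires at least $t$ unvaccinated individuals among the first $s+\lfloor R(t-1)\rfloor$. Since $Rq=\mu<1$, Hoeffding's (1963) inequality for sampling without replacement gives an exponential tail bound for $B$. The bound is uniform in large $n$ and holds under strategies $K$ and $K-1$. Also $A+B\le s+RB$. As $n\to\infty$, the moments of $(A,B)$ therefore converge to those of the uncapped rule applied to independent Bernoulli($\alpha$) statuses. Write $E$ for expectation in this limit.

In the limit, $A+B=s+\lfloor RB\rfloor$. Let $M=B-q(A+B)$. Wald's identities give
$$EM=0,\qquad EM^2=\alpha qE(A+B)=\alpha EB.$$
Moreover, $M=(1-\mu)B-qs+\varepsilon$ with $0\le\varepsilon<1$. As $s\to\infty$, it follows that $EB\to\infty$ and
$$\frac{\operatorname{Var}B}{\alpha EB}\to\frac1{(1-\mu)^2},\qquad \frac{\operatorname{Cov}(B,M)}{\alpha EB}\to\frac1{1-\mu}. \tag{A.10}$$

Now fix $s$ and let $n\to\infty$. The quantity
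$$m(\Lambda-1)=m\,\frac{B/(m+1)-A/K}{1-B/(m+1)}$$
is bounded in absolute value by a constant times $A+B$, and it converges to $M/\alpha$. By (A.9),
$$mu_-(1+\eta)=m\operatorname{Cov}_K(B,\Lambda)\to\operatorname{Cov}(B,M)/\alpha.$$
Also $mu_-\to EB$, $m^2E(\widehat V_0)\to\alpha EB$, and $m^2\operatorname{Var}(\widehat Y_0)\to\operatorname{Var}B$.

Thus $\operatorname{Var}(\widehat Y_0)/E(\widehat V_0)$ and $1+\eta$ converge to the two ratios in (A.10). Since $1/(1-\mu)=1+\eta_0$, letting $s$ grow slowly enough with $n$ gives the required sequence. Along it $\eta>0$ eventually, so $u\le u_-$.
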